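# False Minima of Parabolic and Related Extremality Tests in Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Tal's necessary conditions come from testing a point along parabolas. We ask how many objective values can occur at points which pass this test, or a stronger one. Consider an inequality constrained problem in $n$ variables, with functions of Hölder smoothness $s>1$. Among the points satisfying Ben-Tal's constraint qualification, take those which pass the parabola test and are local minimizers on every $r$-dimensional affine subspace through them, $r<n$. Their values form a null set if $s\ge n-r$, and may fill an interval if $s<n-r$. The threshold is unchanged if the subspaces are replaced by all semialgebraic sets and all smooth submanifolds of dimension $r$. In particular, there is a $C^2$ function on $R^4$, without any local minimizer, for which the gradient method with a small fixed step converges from almost every starting point to a strict local minimizer along every algebraic or analytic curve.

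**Key Words.** Nonlinear programming, local extrema, parabolic curves, Sard theorem, constraint qualification, gradient method.

## 1. Introduction

We study tests of local optimality for the following problem [Problem (P)]:

$$
\text{(P)}\qquad \min f^0(x),\quad\text{subject to } f^k(x)\le 0,\quad k\in I\triangleq\{1,\dots,P\},\quad x\in R^n .
$$

A curve $e(t)=x+td+\frac12t^2z$ is a *descent parabola* at the feasible point $x$ if $e(t)$ is feasible and $f^0(e(t))<f^0(x)$ for all small $t>0$. Lemma 2.1 of Ben-Tal (Ref. 1) amounts to the statement that a local minimizer has no descent parabola. The necessary conditions of Ref. 1 all follow from it.

The lemma uses the functions themselves along the curve, so it is stronger than its second-order consequences. How close does it come to singling out the local minimizers? These take only countably many values, since each value is the minimum over the feasible part of a rational ball. We ask whether the points passing the test can take an interval of values, and whether a richer family of test curves or surfaces prevents this.

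The following notions are used throughout.

(i) *The tests.* $M_0$ is the set of feasible points without a descent parabola. For $1\le r\le n-1$, $M_r$ is the set of $x\in M_0$ which are local minimizers of (P) restricted to every $r$-dimensional affine subspace through $x$.

(ii) *The constraint qualification.* Let $I^*$ index the constraints active at $x$. Condition (CQ) of Ref. 1 asks for $d,z\in R^n$ such that

$$
\begin{aligned}
&\nabla f^k(x)d\le0, && k\in\{0\}\cup I^*,\\
&\nabla f^k(x)z+d'\nabla^2f^k(x)d<0, && k\in I^*\text{ with }\nabla f^k(x)d=0 .
\end{aligned}
$$

If the functions are not all $C^2$, we require $d=0$ and omit the Hessians, which gives the Mangasarian–Fromovitz condition. $\hat M_r$ denotes the set of points of $M_r$ satisfying (CQ). For an unconstrained problem, $\hat M_r=M_r$.

(iii) *Smoothness.* Write $s=p+\alpha$, with $p$ an integer and $0<\alpha\le1$. A function is of class $\mathcal C^s$ if its derivatives of order $p$ are locally Hölder with exponent $\alpha$. For integer $s$, this class contains $C^s$.

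The answer is given in Table 1.

**Table 1.** Values at points satisfying (CQ), for problems of class $\mathcal C^s$, $s>1$.

| Test | Values form a null set in every problem iff | Supremum of their Hausdorff dimension |
|---|---|---|
| No descent parabola ($M_0$) | $s\ge n$ | $\min\{1,n/s\}$ |
| Also, minimum on every line ($M_1$) | $s\ge n-1$ | $\min\{1,(n-1)/s\}$ |
| Also, minimum on every $r$-plane ($M_r$) | $s\ge n-r$ | $\min\{1,(n-r)/s\}$ |

Three points deserve emphasis.

(i) Each dimension of the test sets is worth exactly one derivative.

(ii) Curved test sets bring no further gain. The examples showing sharpness consist of *strict* local minimizers on every semialgebraic set and every $C^{1,\beta}$ submanifold of dimension $r$, for all $\beta>0$.

(iii) For $C^2$ problems with $n\le3$, the objective is constant on connected subsets of $\hat M_1$. For $n=4$, it can be strictly monotone along a curve in $\hat M_1$, and this curve can attract almost every run of the gradient method (Example 5.1).

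Single points which deceive a curve test have long been known. Peano's example (Ref. 2) deceives lines, and Hedrick (Ref. 3) treated a wider class of curves. On the other hand, testing along all $C^1$ arcs does characterize an unconstrained local minimum; see Ref. 4 for results of this kind.

For arbitrary critical points, the size of the set of values is the subject of the Morse–Sard theory. Whitney (Ref. 5) and Norton (Ref. 6) constructed functions which are nonconstant on arcs of critical points. Morse (Ref. 7), Bates (Ref. 8), and Moreira (Ref. 9) obtained the threshold $n$ and the exponent $n/s$. These results give the positive half of the first row of Table 1 in the unconstrained case. We have not found the other rows in the published literature.

Section 2 combines that theory with a category argument of the kind used for functions continuous on lines or planes (Refs. 10–11). The main new construction is in Section 3. It is a fractal which, at each scale, lies close to an $(n-r)$-plane, and this plane turns with the scale so slowly that the fractal stays clear of every test set. Sections 4 and 5 build the objective function and analyze the gradient method.

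## 2. Upper Bounds for Problem (P)

In this section, all the functions $f^k$ are of class $\mathcal C^s$, $s>1$. A feasible point is *stationary* if $\nabla f^0$ lies in the span of the active constraint gradients. A point is *strictly feasible* if all constraints are negative there.

**Lemma 2.1.** Every $x\in\hat M_0$ is stationary and is a limit of strictly feasible points.

**Proof.** Let $e$ be the parabola given by the vectors $d,z$ in (CQ). Then

$$
f^k(e(t))=f^k(x)+t\nabla f^k(x)d+\tfrac12t^2\big[\nabla f^k(x)z+d'\nabla^2f^k(x)d\big]+o(t^2),
$$

so $e(t)$ is strictly feasible for small $t>0$. If $x$ is not stationary, there is a $v$ with $\nabla f^0(x)v<0$ and $\nabla f^k(x)v=0$, $k\in I^*$. Replacing $z$ by $z+\lambda v$, with $\lambda$ large, produces a descent parabola, contrary to $x\in M_0$. □

The next lemma is a form of Morse's decomposition (Ref. 7).

**Lemma 2.2.** The stationary points are covered by countably many sets on each of which

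$$
|f^0(x)-f^0(y)|\le C|x-y|^s, \tag{1}
$$

with $C$ depending on the set.

**Proof.** We first prove the following claim. Let $G$ be a vector function of class $\mathcal C^\theta$, $\theta>0$, on an open subset of $R^l$. Then $G^{-1}(0)$ is a countable union of sets $\xi(A)$, where $\xi$ is a bi-Lipschitz $C^1$ map on a ball $B$ of dimension at most $l$, $A\subset B$, and

$$
|G(\xi(u))|\le C|u-a|^\theta,\qquad u\in B,\ a\in A. \tag{2}
$$

Use induction on $l+\lceil\theta\rceil$. The cases $l=0$ and $\theta\le1$ are immediate, so let $\theta>1$. For the zeros of $G$ at which $\nabla G=0$, apply the induction hypothesis to $\nabla G$. Retain only those $a\in A$ with $G(\xi(a))=0$, and integrate along $[a,u]$. Near any other zero, $G^{-1}(0)$ lies in a hypersurface with a bi-Lipschitz parametrization $\chi$ of class $\mathcal C^\theta$, by the implicit function theorem. Apply the induction hypothesis to $G\circ\chi$. This proves the claim.

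At a stationary point $x$, choose $J\subset I^*$ indexing a basis of the span of the active gradients. Then $x$ is a critical point of $f^0$ on the $\mathcal C^s$ manifold

$$
\{y: f^k(y)=0,\ k\in J;\ \ \{\nabla f^k(y)\}_{k\in J}\text{ linearly independent}\}.
$$

Cover these finitely many manifolds by countably many bi-Lipschitz $\mathcal C^s$ charts $\chi$. Apply the claim to $G=\nabla(f^0\circ\chi)$, with $\theta=s-1$. Integrating (2) between two points of $A$ gives (1). □

For feasible $x$, let $W(x)$ be the open set of strictly feasible $y$ with $f^0(y)<f^0(x)$.

**Lemma 2.3.** Let $E\subset M_r$. Suppose that, for any distinct $x,y\in E$, either $y\in\overline{W(x)}$ or $x\in\overline{W(y)}$. Then $E$ is a countable union of sets on each of which

$$
|x-y|\le C|\pi x-\pi y|. \tag{3}
$$

Here, $\pi$ is an orthogonal projection of rank $n-r$, and $\pi$ and $C$ depend on the set.

**Proof.** For $r=0$, take the identity. Let $r\ge1$, and fix a countable dense family of $r$-dimensional linear subspaces.

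Given $x\in E$ and $j\geq1$, consider the $r$-dimensional subspaces $V$ for which $x+V$ misses the open set

$$
W(x)\cap\{y:|y-x|<1/j\}.
$$

They form a closed subset of the Grassmannian. Since $x\in M_r$, these closed sets cover the Grassmannian as $j$ varies. By Baire's theorem, one of them has an interior point $V$ belonging to the fixed family.

Let $\pi$ be the projection onto $V^\perp$. Every vector making a small angle with $V$ lies in an $r$-dimensional subspace close to $V$. Hence, after increasing $j$,

$$
(x+Q)\cap W(x)=\emptyset,\qquad Q\triangleq\{v:|v|<1/j,\ |\pi v|<|v|/j\}.
$$

Split $E$ according to the pair $(V,j)$, and then into countably many pieces of diameter less than $1/j$. Let $x\ne y$ lie in one piece, labeled so that $y\in\overline{W(x)}$. Since $Q$ is open, $y-x\notin Q$. This is (3), with $C=j$. □

The endpoint $s=n-r$ needs a density argument like those of Refs. 8–9. We write $\mathcal H^a$ for Hausdorff measure.

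**Lemma 2.4.** Let $A\subset R^q$, $q\geq 1$, and let $G:A\to R$ satisfy $|G(u)-G(v)|\le C|u-v|^s$, with $s>1$. Then $\mathcal H^{q/s}(G(A))=0$.

**Proof.** We may take $A$ bounded and, extending $G$ by continuity, compact. Fix an integer $N$. Consider the $O(\tau^{-q})$ cubes of a grid of mesh $\tau$ which meet $A$, and divide each into $N^q$ equal subcubes. Call a cube *full* if all its subcubes meet $A$.

Two points of $A$ in a full cube are joined by a chain in $A$ with $O(N)$ steps of length $O(\tau/N)$. So the oscillation of $G$ on such a cube is $O(N^{1-s}\tau^s)$.

Each of the other cubes contains a subcube lying in

$$
\{u:0<\operatorname{dist}(u,A)\le\sqrt q\,\tau\}.
$$

The measure of this set tends to zero with $\tau$. Hence, there are $o(\tau^{-q})$ such cubes, and the oscillation on each is $O(\tau^s)$.

The sum of the oscillations raised to the power $q/s$ is therefore at most $CN^{(1-s)q/s}+o(1)$. Let $\tau\to0$, and then $N\to\infty$. □

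**Theorem 2.1.** *Upper Bound.* Let the functions of Problem (P) be of class $\mathcal C^s$, $s>1$, and let $0\le r\le n-1$. Then

$$
\mathcal H^{(n-r)/s}\big(f^0(\hat M_r)\big)=0 .
$$

In particular, if $s\ge n-r$, then $f^0(\hat M_r)$ has Lebesgue measure zero, and $f^0$ is constant on every connected subset of $\hat M_r$.

**Proof.** Choose $E\subset\hat M_r$ containing exactly one point for each value in $f^0(\hat M_r)$. If $x,y\in E$ and $f^0(y)<f^0(x)$, then $y\in\overline{W(x)}$, by Lemma 2.1. Thus, Lemmas 2.2 and 2.3 both apply, and $E$ is a countable union of sets on which

$$
|f^0(x)-f^0(y)|\le C|\pi x-\pi y|^s.
$$

On each of them, regard $f^0(x)$ as a function of $\pi x$, and apply Lemma 2.4 with $q=n-r$. □

The false minima themselves also form a small set.

**Corollary 2.1.** The points of $M_r$ which satisfy the Mangasarian–Fromovitz condition, but are not local minimizers, are covered by countably many Lipschitz graphs of dimension $n-r$.

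**Proof.** Let $x,y$ be two such points, with $f^0(y)\le f^0(x)$. There are feasible $y_i\to y$ with $f^0(y_i)<f^0(y)$. If $z$ is the Mangasarian–Fromovitz vector at $y$, then $y_i+tz\in W(x)$ for large $i$ and sufficiently small $t>0$. Hence $y\in\overline{W(x)}$, and Lemma 2.3 applies. □

**Example 2.1.** Condition (CQ) cannot be omitted from Theorem 2.1. For $n\ge2$, minimize $x_1$ subject to $(|x|^2-1)^2\le0$. A line or a nonconstant parabola meets the sphere in finitely many points. So every feasible point belongs to $M_1$, and $f^0(M_1)=[-1,1]$.

**Remark 2.1.** Suppose that there are also $m$ equality constraints of class $\mathcal C^s$, with linearly independent gradients. They can be eliminated locally, as in Ref. 1, Section 3. Theorem 2.1 then holds with $n-m$ in place of $n$, the tests and (CQ) being read in the remaining variables.

## 3. A Set Which Avoids the Test Sets

Call a set $S$ *$r$-thin at* $x\in S$ if there are a semialgebraic cone $K$ of dimension at most $r$ and a $\beta>0$ such that

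$$
\operatorname{dist}(y-x,K)=O(|y-x|^{1+\beta}),\qquad y\in S,\ y\to x. \tag{4}
$$

An $r$-dimensional $C^{1,\beta}$ submanifold is $r$-thin at each of its points. A short analytic arc $x+t^pv+O(t^{p+1})$, $v\ne0$, is $1$-thin at $x$.

A semialgebraic set $S$ of dimension at most $r$ is also $r$-thin, with $K$ its tangent cone. Indeed, $K\times\{0\}$ lies in $\overline X\setminus X$, where

$$
X=\{(v,\tau):\tau>0,\ x+\tau v\in S\},
$$

so $\dim K<\dim X\le r+1$. Moreover, the supremum of $\operatorname{dist}(y-x,K)/|y-x|$ over $y\in S$, $0<|y-x|\le\tau$, is a semialgebraic function of $\tau$ tending to zero. Hence it is $O(\tau^\beta)$ for some $\beta>0$. See Ref. 12 for the standard facts on semialgebraic sets used here and below.

From now on, we fix parameters satisfying

$$
0\le r\le n-1,\qquad q\triangleq n-r,\qquad \sigma>1,\qquad 0<\kappa\le1,\qquad \kappa\sigma<q. \tag{5}
$$

The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$.

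**Lemma 3.1.** There are a closed set $T\subset R$, with $T=R$ if $\kappa=1$, a Borel measure $\mu$ on $T$, and a map $\phi:T\to R^q$ such that, for $t,u\in T$ and $\ell>0$,

$$
\mu([t-\ell,t+\ell])\asymp \ell^\kappa,\qquad |\phi(t)-\phi(u)|\asymp|t-u|^{1/\sigma}. \tag{6}
$$

**Proof.** Let $\kappa=1$. Assouad proved that a compact interval with the metric $|t-u|^{1/\sigma}$ has a bi-Lipschitz embedding into $R^{\lfloor\sigma\rfloor+1}$ (Ref. 13, Section 4; see also Ref. 14, Proposition 8.2). By (5), $\lfloor\sigma\rfloor+1\le q$. Take such an embedding $\phi_0$ of $[-1,1]$, with $\phi_0(0)=0$. By the Arzelà–Ascoli theorem, a subsequence of the maps $i^{1/\sigma}\phi_0(t/i)$ converges locally uniformly on $R$. Let $\phi$ be its limit and $\mu$ Lebesgue measure.

For $\kappa<1$, put $\lambda=2^{-q/\kappa}$. Let $T$ consist of the sums

$$
t=\sum_{j\in Z}b_j\lambda^j,\qquad b_j\in\{0,\dots,2^q-1\},
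$$

with $b_j=0$ for all sufficiently negative $j$. Put $\phi(t)=\sum_j\vec b_j\lambda^{j/\sigma}$, where $\vec b_j\in\{0,1\}^q$ lists the binary digits of $b_j$. We have $\lambda<2^{-q}$ and $\lambda^{1/\sigma}<1/2$. So, if the expansions of $t$ and $u$ first differ at index $j$, then

$$
|t-u|\asymp\lambda^j,\qquad |\phi(t)-\phi(u)|\asymp\lambda^{j/\sigma}.
$$

Let $\mu$ give mass $2^{-qj}=\lambda^{j\kappa}$ to each set obtained by fixing the digits up to index $j$. □

The remaining $r$ coordinates are used to twist $\phi(T)$.

**Lemma 3.2.** There is a map $\gamma:T\to R^n$ satisfying

$$
|\gamma(t)-\gamma(u)|\asymp|t-u|^{1/\sigma} \tag{7}
$$

and having the following property. Put $\Gamma\triangleq\gamma(T)$ and $\delta(y)\triangleq\operatorname{dist}(y,\Gamma)$. If $S$ is $r$-thin at $x\in\Gamma$ and $\epsilon>0$, then

$$
\delta(y)\ge|y-x|^{1+\epsilon}\qquad\text{for all }y\in S\text{ sufficiently close to }x. \tag{8}
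$$

**Proof.** For $r=0$, (4) forces $x$ to be isolated in $S$, and $\gamma=\phi$ will do. Let $r\ge1$.

*Step 1: The twist.* Let $A(\eta)$ be the $r\times q$ matrix with entries $\eta^{a_{ik}}$, where the exponents $a_{ik}\ge1$ are linearly independent over the rationals. Put

$$
\eta_j=1/\log(j+3),\qquad A_j=A(\eta_j),\qquad j\ge0 .
$$

Since $A(\cdot)$ is Lipschitz on $[0,1]$,

$$
A_j\to0,\qquad \sum_j\|A_j-A_{j+1}\|<\infty,\qquad \|A_j-A_{j+1}\|\le C/(j+1).
$$

Extend $\phi$ coordinatewise to a Hölder map on $R$ with exponent $1/\sigma$. Let $\phi_j(t)$ be its mean over $[t,t+2^{-j\sigma}]$. The maps $\phi_j$ satisfy the same Hölder bound as $\phi$, and

$$
|\phi_j-\phi|\le C2^{-j},\qquad |d\phi_j/dt|\le C2^{j(\sigma-1)}. \tag{9}
$$

Define

$$
\psi\triangleq\sum_{j\ge0}(A_j-A_{j+1})\phi_j,\qquad \gamma\triangleq(\phi,\psi)\in R^q\times R^r .
$$

The map $\psi$ is Hölder with exponent $1/\sigma$, so (7) follows from (6).

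*Step 2: At scale $2^{-l}$, $\Gamma$ is nearly parallel to the graph of $A_l$.* Put

$$
L_l(v,w)\triangleq w-A_lv,\qquad (v,w)\in R^q\times R^r.
$$

These linear maps are uniformly bounded. Suppose that $|\gamma(t)-\gamma(u)|\le2^{-l}$, $l\ge1$, so that $|t-u|\le C2^{-l\sigma}$. Write $A_l=\sum_{j\ge l}(A_j-A_{j+1})$. Using the second bound in (9) for $j<l$ and the first for $j\ge l$, we get

$$
|L_l(\gamma(t)-\gamma(u))|\le C\sum_{j<l}\frac{2^{j(\sigma-1)}2^{-l\sigma}}{j+1}+C\sum_{j\ge l}\frac{2^{-j}}{j+1}\le C\,\frac{2^{-l}}{l}. \tag{10}
$$

The last inequality uses $\sigma>1$.

*Step 3: The cone $K$ of (4) stays much farther from that graph.* Let $\mathcal Z$ be the semialgebraic set of matrices $A$ such that $w=Av$ for some unit vector $(v,w)\in K$. These unit vectors form a set of dimension at most $r-1$. For each of them, the solutions $A$ form an affine space of dimension $rq-r$, or the empty set. Hence $\dim\mathcal Z\le rq-1$, and some nonzero polynomial $\Pi$ vanishes on $\mathcal Z$.

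By the choice of exponents, distinct monomials of $\Pi$ give distinct powers of $\eta$ in $\Pi(A(\eta))$. Thus, for some $m\ge0$ and all large $l$, we have $|\Pi(A_l)|\ge c\eta_l^m$. Since $\Pi$ is Lipschitz on bounded sets,

$$
\|A-A_l\|\ge c\eta_l^m,\qquad A\in\mathcal Z .
$$

If $(v,w)\in K$ and $v\ne0$, the matrix $A_l+(w-A_lv)v'/|v|^2$ belongs to $\mathcal Z$. Therefore $|L_l(v,w)|\ge c\eta_l^m|v|$, which is trivially true also for $v=0$. Together with $|w|\le|L_l(v,w)|+C|v|$, this gives

$$
|L_l\zeta|\ge c\eta_l^m|\zeta|,\qquad \zeta\in K,\ l\text{ large}. \tag{11}
$$

*Step 4: Conclusion.* Let $y\in S$ satisfy $2^{-l-2}<|y-x|\le2^{-l-1}$, with $l$ large. Let $\bar y$ be a point of $\Gamma$ nearest to $y$. Then $|\bar y-x|\le2^{-l}$. By (4), (10), and (11),

$$
C\delta(y)\ge|L_l(y-x)|-|L_l(\bar y-x)|\ge2^{-l}\big(c\eta_l^m-C2^{-l\beta}-C/l\big).
$$

The first term dominates, so $\delta(y)\ge c\,2^{-l}(\log l)^{-m}$ for large $l$. This implies (8). □

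For $r=0$, we need the following weaker property.

**Lemma 3.3.** If $e(t)=x+td+\frac12t^2z$ is nonconstant and $x\in\Gamma$, then

$$
\limsup_{t\downarrow0}\ \delta(e(t))/|e(t)-x|>0 .
$$

**Proof.** Suppose not. Fix $N$, and put $\ell=|e(t)-x|$. For small $t$, the speed of $e$ on $[0,t]$ is at most $3\ell/t$. For $0\le i\le N$, let $\gamma(t_i)$ be a point of $\Gamma$ nearest to $e(it/N)$. Its distance from $e(it/N)$ is $o(\ell)$ as $t\downarrow0$. Hence, for small $t$, (7) yields

$$
c\ell^\sigma\le|t_N-t_0|\le\sum_{i<N}|t_{i+1}-t_i|\le CN(\ell/N)^\sigma,
$$

with $c,C$ independent of $N$. This is false for large $N$. □

## 4. Sharpness of the Bounds

Let $\Omega\triangleq R^n\setminus\Gamma$, an open set, and let $D\triangleq\kappa\sigma$. Fix $x\in\Omega$. By (6) and (7), the measure of $\{t:|x-\gamma(t)|\le \ell\}$ is always at most $C\ell^D$. It vanishes for $\ell<\delta(x)$, and it is at least $c\delta(x)^D$ for $\ell=2\delta(x)$. Summing over dyadic values of $\ell$, we obtain

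$$
J_b(x)\triangleq\int|x-\gamma(t)|^{-b}\,d\mu(t)\asymp\delta(x)^{D-b},\qquad\text{for each }b>D. \tag{12}
$$

We first construct a smooth substitute for $\delta$ with no local minima in $\Omega$. The starting point is the regularized distance of David, Feneuil, and Mayboroda (Ref. 15). It is corrected by finitely many rounds of local perturbations, in the manner of Donaldson (Ref. 16).

**Lemma 4.1.** There is a $C^\infty$ function $\rho$ on $\Omega$ such that

$$
\rho\asymp\delta,\qquad|\nabla^j\rho|\le C_j\delta^{1-j},\quad j\ge1, \tag{13}
$$

$$
\rho\,\Delta\rho\le C|\nabla\rho|^2-c, \tag{14}
$$

$$
|\nabla\rho|+|\det(\rho\nabla^2\rho)|\ge c. \tag{15}
$$

**Proof.** Put $b=n+\sigma$ and $\nu=b-D$, and start from $\rho=J_b^{-1/\nu}$. Since $|\nabla^jJ_b|\le C_jJ_{b+j}$, (12) gives (13). Also,

$$
\nu\rho^{-\nu-2}\big[(\nu+1)|\nabla\rho|^2-\rho\Delta\rho\big]=\Delta J_b=b(b+2-n)J_{b+2}\ge c\rho^{-\nu-2},
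$$

which gives (14).

To obtain (15), take a Whitney covering of $\Omega$ by balls with centers $x_i$ and radii $R_i=\delta(x_i)/10$, such that each doubled ball meets a bounded number of the other doubled balls. Split the covering into finitely many families, in each of which the doubled balls are disjoint. Let $\chi$ be a smooth function equal to $1$ on $|u|\le1$ and supported in $|u|<2$.

We treat the families in turn. For each ball of the current family, add to $\rho$ the function

$$
\chi\big((x-x_i)/R_i\big)\,v_i'(x-x_i),\qquad |v_i|\le\epsilon.
$$

This changes $\nabla^j\rho$ by at most $C_j\epsilon\delta^{1-j}$, $j\geq0$. Choose $\epsilon$ so small that (13), (14), and (15) on the balls of earlier families persist, with new constants.

It remains to choose the $v_i$. Before this round's perturbation, the functions $u\mapsto\rho(x_i+R_iu)/R_i$, $|u|\le2$, are bounded in $C^3$. So they have compact closure in $C^2$. For each $H$ in this closure, Sard's theorem for the $C^1$ map $\nabla H$ provides a vector $v$, $|v|\le\epsilon$, with

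$$
|\nabla H+v'|+|\det\nabla^2H|>0\qquad\text{on }|u|\le1 .
$$

The same $v$ gives a positive lower bound throughout a $C^2$ neighborhood of $H$. By compactness, the $v_i$ can be chosen so that the lower bound is independent of $i$. This is (15) on the balls of the current family. □

**Theorem 4.1.** *False Minima.* Assume (5), and let $1<s<\sigma$. There is a function $f:R^n\to R$ of class $\mathcal C^s$, bounded below, with the following properties.

(i) $f(\gamma(t))=\arctan t$ for $t\in T$.

(ii) No point of $\Gamma$ has a descent parabola. Every $x\in\Gamma$ is a strict local minimizer of $f$ on every set which is $r$-thin at $x$.

(iii) $f$ is $C^\infty$ on $\Omega$. At every critical point in $\Omega$, its Hessian is nonsingular and has a negative eigenvalue.

If $\kappa=1$, then $f$ has no local minimizer.

**Proof.** With $b=n+\sigma$, define on $\Omega$

$$
g(x)\triangleq J_b(x)^{-1}\int(\arctan t)\,|x-\gamma(t)|^{-b}\,d\mu(t).
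$$

Fix $x\in\Omega$, and let $\gamma(t_0)$ be a nearest point of $\Gamma$. By (7),

$$
|\arctan t-\arctan t_0|\le C\min\{1,|x-\gamma(t)|^\sigma\}.
$$

Subtract the constant $\arctan t_0$ inside the integral, differentiate, and apply (12) with the exponents $b+j$ and $b+j-\sigma$. This gives

$$
|g(x)-\arctan t_0|+\delta^j|\nabla^jg(x)|\le C_j\min\{1,\delta^\sigma\},\qquad j\ge1. \tag{16}
$$

Let $\Psi(\rho)\triangleq\rho^s(1+\rho)^{2-s}$. The ratio $\rho\Psi'(\rho)/\Psi(\rho)$ lies between $s$ and $2$, and

$$
|\Psi^{(j)}(\rho)|\le C_j\Psi(\rho)/\rho^j,\qquad \min\{1,\delta^\sigma\}\le C\Psi(\rho). \tag{17}
$$

For a large constant $\Lambda$, define $f$ by (i) on $\Gamma$ and by

$$
f\triangleq g+\Lambda\Psi(\rho)\qquad\text{on }\Omega .
$$

Then $f>-\pi/2$.

*Proof of (iii).* Put $\omega=\Lambda\Psi'(\rho)$. By (13), (16), and (17),

$$
\nabla f=\omega\,[\nabla\rho+O(1/\Lambda)], \tag{18}
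$$

$$
\nabla^2f=(\omega/\rho)\,\big[\rho\nabla^2\rho+O(|\nabla\rho|^2)+O(1/\Lambda)\big], \tag{19}
$$

with constants independent of $x$ and $\Lambda$. At a critical point, $|\nabla\rho|=O(1/\Lambda)$. For large $\Lambda$, (14) and (15) show that the bounded matrix $\rho\nabla^2\rho$ has trace at most $-c$ there, and determinant at least $c$ in absolute value. Now (19) gives (iii). Fix such a $\Lambda$.

*Smoothness.* Put $\rho=0$ on $\Gamma$. By (7) and (16), for $x\in\Gamma$ and $|y-x|\le1$,

$$
f(y)-f(x)=\Lambda\Psi(\rho(y))+O(|y-x|^\sigma). \tag{20}
$$

In particular, $f(y)-f(x)=O(|y-x|^s)$. On bounded subsets of $\Omega$, we also have

$$
|\nabla^jf|\le C_j\delta^{s-j},\qquad j\ge1. \tag{21}
$$

Write $s=p+\alpha$ as in Section 1. By induction on $j$, these estimates show that $\nabla^jf$ exists everywhere, is continuous, and vanishes on $\Gamma$, for $1\le j\le p$.

To see that $\nabla^pf$ is locally Hölder with exponent $\alpha$, take distinct $x,y$ in a bounded set. If $|x-y|\le\delta(x)/2$, integrate (21), with $j=p+1$, along $[x,y]$. Otherwise, $\delta(x)$ and $\delta(y)$ are at most $3|x-y|$, and (21) with $j=p$ suffices.

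*Proof of (ii).* By (20),

$$
f(y)-f(x)\ge c\,\delta(y)^s-C|y-x|^\sigma .
$$

Apply (8) with $s(1+\epsilon)<\sigma$. The right-hand side is then positive at all points $y\ne x$ of an $r$-thin set which are close enough to $x$. By Lemma 3.3, it is also positive at arbitrarily small positive parameters on every nonconstant parabola from $x$.

Finally, let $\kappa=1$. Then $T=R$, so (i) excludes local minimizers in $\Gamma$, and (iii) excludes them in $\Omega$. □

We can now complete the proof of Table 1.

**Corollary 4.1.** Let $s>1$ and $0\le r\le n-1$. Among problems (P) of class $\mathcal C^s$ in $n$ variables, the supremum of the Hausdorff dimension of $f^0(\hat M_r)$ is $\min\{1,(n-r)/s\}$. This set of values is always null if $s\ge n-r$, and it can contain an interval if $s<n-r$.

These statements remain true if one considers only unconstrained problems, and only those points of $M_r$ which are strict local minimizers on every set $r$-thin at them.

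**Proof.** The upper bounds are Theorem 2.1. If $s<n-r$, apply Theorem 4.1 with $\kappa=1$ and $s<\sigma<n-r$. Then $f(\Gamma)=(-\pi/2,\pi/2)$. Otherwise, take any $0<\kappa<(n-r)/s$ and $s<\sigma<(n-r)/\kappa$. By (6), $T$ has dimension $\kappa$, and hence so does $f(\Gamma)=\arctan T$. □

**Remark 4.1.** By (7), $\Gamma$ has dimension $\kappa\sigma$, which can be arbitrarily close to $n-r$ for any given $s$. All but countably many points of $T$ are limits of smaller points of $T$, and their images are not local minimizers. Thus, the dimension $n-r$ in Corollary 2.1 cannot be lowered for any finite $s$.

## 5. Convergence of the Gradient Method to False Minima

The points of $\Gamma$ are also the points which the gradient method finds. The last step of the proof is the usual stable manifold argument (Ref. 17).

**Theorem 5.1.** *Attraction.* Assume (5), and let $2<s<\sigma$. The function $f$ of Theorem 4.1 can be chosen with a bounded Hessian and with the following property. For every sufficiently small $\tau>0$ and almost every $x_0\in R^n$, the sequence

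$$
x_{i+1}=x_i-\tau\nabla f(x_i)'
$$

converges to a point $x^*\in\Gamma$ with $|x^*-x_0|\le C\delta(x_0)$.

**Proof.** For $x\in\Omega$, let $B_x$ be the closed ball with center $x$ and radius $\delta(x)/2$. We claim that, for some $a\in(0,1/2)$ independent of $x$, $B_x$ contains a concentric spherical shell of width $a\delta(x)$ on which $|\nabla\rho|\ge a$.

Indeed, by (13), the functions

$$
u\mapsto\rho(x+\delta(x)u)/\delta(x),\qquad |u|\le3/4,
$$

have compact closure in $C^2$. By (15), each member of the closure has only nondegenerate critical points, and so finitely many in $|u|\le1/2$. Its gradient is therefore bounded away from zero on some closed concentric shell in that ball. The same shell serves for nearby functions, and compactness proves the claim.

The number $a$ does not depend on $\Lambda$. By (18), for large $\Lambda$,

$$
|\nabla f|\ge c\Lambda\Psi(\rho(x))/\delta(x)\qquad\text{on the shell in }B_x. \tag{22}
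$$

Since $s>2$, we have $f\in C^2$ and $\Psi(\rho)\le\rho^2$. Thus, (18) and (19) give $|\nabla f|\le C\Lambda\delta$ and $\|\nabla^2f\|\le C\Lambda$ everywhere. Given $\Lambda$, take $\tau$ so small that

$$
\tau\|\nabla^2f\|\le1/2,\qquad \tau|\nabla f|\le a\delta/6 .
$$

The iteration map is then a $C^1$ diffeomorphism of $R^n$ which fixes $\Gamma$ pointwise, and

$$
f(x_{i+1})\le f(x_i)-\tfrac12|\nabla f(x_i)|\,|x_{i+1}-x_i|. \tag{23}
$$

Let $x\in\Omega$ be an iterate. Suppose that a later iterate leaves $B_x$, and let $y$ be the first to do so. Steps starting in $B_x$ have length at most $a\delta(x)/4$. Hence $|y-x|\le3\delta(x)/4$, and the steps between $x$ and $y$ which start in the shell have total length at least $a\delta(x)/2$. By (22) and (23),

$$
f(y)\le f(x)-c\Lambda\Psi(\rho(x)).
$$

By (16) and (17), $|g(y)-g(x)|\le C\Psi(\rho(x))$. Consequently,

$$
\Psi(\rho(y))\le(1-c+C/\Lambda)\,\Psi(\rho(x)),
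$$

with $c,C$ independent of $x$, $\Lambda$, and $\tau$. Fix $\Lambda$ large enough that $C/\Lambda\le c/2$. Since $0<\rho\Psi'/\Psi\le s$, it follows that

$$
\rho(y)\le\theta\rho(x),\qquad\text{with a fixed }\theta<1. \tag{24}
$$

Start from $x=x_0\in\Omega$, and repeat this argument from each exit point $y$. If there are infinitely many exits, (24) shows that the radii of the successive balls decay geometrically. The whole sequence then converges to a point of $\Gamma$ within $C\delta(x_0)$ of $x_0$.

Otherwise, the iterates eventually remain in one compact ball $B_x\subset\Omega$. By (23), the gradients and the steps tend to zero. By Theorem 4.1(iii), $B_x$ contains only finitely many critical points, so the sequence converges to one of them.

Such a point is a hyperbolic fixed point of the iteration map with an expanding direction. By the stable manifold theorem, the starting points attracted to it lie in countably many $C^1$ submanifolds of dimension less than $n$. Since $\Omega$ contains only countably many critical points, this second alternative occurs only for a null set of $x_0$. □

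**Example 5.1.** Take

$$
n=4,\qquad r=1,\qquad \kappa=1,\qquad s=5/2,\qquad \sigma=11/4 .
$$

We obtain a $C^2$ function on $R^4$ which is bounded below, has a Lipschitz gradient, and has no local minimizer. From almost every starting point, the gradient method with a small fixed step converges to a point of the curve $\Gamma$. Every point of $\Gamma$ passes the test of Ref. 1, Lemma 2.1, and is a strict local minimizer along every algebraic curve, every analytic arc, and every regular $C^2$ arc through it. Nevertheless, $f$ is strictly monotone along $\Gamma$. By Theorem 2.1, no $C^2$ function of fewer than four variables admits such a curve.
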